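# Testing shifts from orthogonally invariant observations under anisotropic Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a shifted Gaussian matrix $X+v\in\mathbb R^{d\times k}$ whose independent columns have covariance $\Sigma\succ0$, observed only through an $O(d)$-invariant statistic. For $\Sigma=I_d$ and bounded shifts, Pierquin et al. showed that such observations contract Fisher information by a factor $O(1/d)$. We ask how far this extends. For every $\Sigma$, we prove upper and lower bounds of the form $s^2/(s^2+D)$ on the worst-case contraction over shifts of whitened norm at most $s$. Here $D$ is an *effective multiplicity* computed from $k$ and the spectrum of $\Sigma$. The bounds hold for all $d,k,s$, and agree up to replacing $k$ by $(1\pm\delta)k$ and up to constants depending only on $\delta$.

A sharp threshold follows. For $\varepsilon\le1$, the $1/d$ rate holds for all covariances of condition number at most $1+\varepsilon$ if $k\varepsilon^2\le(1-\delta)d$, whereas a single eigenvalue $1+\varepsilon$ removes the gain in $d$ if $k\varepsilon^2\ge(1+\delta)d$. For equally spaced eigenvalues in $[1,2]$ and fixed $s$, the factor vanishes exactly when $k=o(d^2)$. We apply the bounds to local privacy amplification and to the smallest detectable shift.

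## 1. Introduction

Fix $d,k\ge1$ and a positive definite matrix $\Sigma\in\mathbb R^{d\times d}$. Let $X\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,\Sigma)$ columns. Given two shifts $v,w\in\mathbb R^{d\times k}$, a statistician must decide between

$$H_0:Y\sim X+v,\qquad H_1:Y\sim X+w,$$

from a possibly randomized observation $f(Y)$, where $f(Uy)$ and $f(y)$ have the same law for all $U\in O(d)$. The main examples are the Gram matrix $Y^\top Y$ and the synthetic data produced by a linear generator with weights $Y$.

When $\Sigma=I_d$, Pierquin et al. (2026a,b) prove that $f$ retains at most a fraction $2\|v\|_F^2/(2\|v\|_F^2+d-1)$ of the Fisher information about $v$. For $k=1$, this nearly matches a lower bound of Idier and Collewet (2014). To handle other covariances, Pierquin et al. (2026b) extract an isotropic component of the noise and treat the rest as part of the shift. The resulting factor is small only if $k\operatorname{tr}(\Sigma/\lambda_{\min}-I_d)\ll d$, and it comes with no lower bound.

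This leaves the following question: *for a general covariance, what replaces the dimension $d$?* With isotropic noise, a shift is hidden because the observer cannot tell the $d$ directions apart. With anisotropic noise, the observer can try to recognize a direction by its variance, using the $k$ columns as samples. A shift is then hidden only among the directions that this comparison fails to separate.

We show that the number of such directions is given by one scalar equation, and that it bounds the contraction from both sides (Section 3). We then apply this to synthetic data (Section 4) and to testing at a finite distance (Section 5). Proofs are given in the Appendix.

## 2. Setting and notation

After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For a shift $v$ and a direction $H$, let $n_j,u_j,h_j\in\mathbb R^k$ be the rows of $\Sigma^{-1/2}X$, $u=\Sigma^{-1/2}v$ and $h=\Sigma^{-1/2}H$. The $n_j$ are independent standard Gaussian vectors. With $y_j=n_j+u_j$, the Gram matrix and the score are

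$$G=g(X+v)=\sum_{j=1}^d\lambda_jy_jy_j^\top,\qquad S=\sum_{j=1}^dh_j^\top n_j .$$

A matrix normal law with an invertible covariance $\Psi$ between columns reduces to this case after right multiplication by $\Psi^{-1/2}$. We write $I_f(v)[H]$ for the Fisher information of $f(X+v)$ in the direction $H$.

**Proposition 1** (Adapted from Propositions 1 and 2 of Pierquin et al., 2026b). *Every $O(d)$-invariant randomized map $f$ satisfies*
$$I_f(v)[H]\le I_g(v)[H]=\mathbb E\big[\mathbb E[S\mid G]^2\big].$$

Write $\xi\equiv\xi'$ when $\mathbb E[\xi\mid G]=\mathbb E[\xi'\mid G]$. For any nonconstant square-integrable $F=F(G)$ and any $\xi\equiv S$,

$$\frac{\mathbb E[FS]^2}{\operatorname{Var}F}\le I_g(v)[H]\le\mathbb E[\xi^2].\tag{1}$$

The full sample carries information $\|h\|_F^2$, so the contraction coefficients are

$$\eta(v)=\sup_{H\ne0}\frac{I_g(v)[H]}{\|h\|_F^2}\le1,\qquad\eta_{\Sigma,k}(s)=\sup_{\|u\|_{\rm op}\le s}\eta(v).$$

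**Definition 1** (Effective multiplicity). *For $x,\kappa>0$, let*
$$\rho_i(x,\kappa)=\sum_{j=1}^d\frac{\lambda_j^2}{x\lambda_i^2+\kappa(\lambda_i-\lambda_j)^2}.$$
*Let $D_i(\kappa)$ be the unique solution $x$ of $\rho_i(x,\kappa)=1$, and set $D(\kappa)=\min_iD_i(\kappa)$.*

As $\kappa\to\infty$, $D_i(\kappa)$ decreases to the multiplicity of $\lambda_i$. For $\Sigma=I_d$ we have $D=d$. Let $r_\Sigma=\operatorname{tr}(\Sigma^2)/\lambda_{\max}^2$. Then $\rho_i\ge\max\{1/x,\,r_\Sigma/(x+\kappa)\}$ for all $i$, and $\rho_i\le r_\Sigma/x$ when $\lambda_i=\lambda_{\max}$. Hence

$$\max\{1,\,r_\Sigma-\kappa\}\le D(\kappa)\le r_\Sigma\le d.\tag{2}$$

The equation in Definition 1 is familiar in random matrix theory. It says that $\omega=\lambda_i(1+\mathrm i\sqrt{D_i/\kappa})$ lies on the curve $\sum_j\lambda_j^2/|\omega-\lambda_j|^2=\kappa$. This curve describes the limiting spectrum of sample covariance matrices (Silverstein and Choi, 1995; see Biane, 1997, for the additive analogue) and underlies the eigenvector overlap formula of Ledoit and Péché (2011). Related sums appear in the lower bounds of Wahl (2022) for estimating eigenspaces. These works do not address the information about a shift.

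Throughout, $\delta\in(0,1/2]$, the positive constants $c_\delta,C_\delta$ depend only on $\delta$, and $\asymp_\delta$ means equality up to such constants.

## 3. Releasing $f(X+v)$ when $X$ is anisotropic

Pierquin et al. (2026b) obtain their bound by integrating by parts along rotations. With anisotropic noise, the same operation leaves a remainder, which can be computed exactly. For $i\ne j$, define

$$r_{ij}=\lambda_i/\lambda_j,\qquad Q_j=n_jn_j^\top-I_k,\qquad B_{ij}=(r_{ij}-1)Q_j-n_ju_j^\top .$$

**Proposition 2** (Exchange identity). *Let $i\ne j$, and let $W$ be an $\mathbb R^k$-valued polynomial in the rows other than $n_i$ and $n_j$. Then*
$$W^\top n_i\equiv r_{ij}W^\top Q_ju_i+(B_{ij}^\top W)^\top n_i .$$

The first term on the right is proportional to the shift. The second is not, but it has the same form as the left-hand side, so we can apply the identity again with a fresh row. This expands the score over self-avoiding walks on the rows.

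Suppose each step is averaged with weights $c_j$ summing to one. To leading order, a step contributes a variance proportional to $|u_i|^2\sum_jc_j^2r_{ij}^2$, and multiplies the variance of the remainder by $k\sum_jc_j^2(r_{ij}-1)^2$. Optimizing the resulting geometric series over the weights leads to Definition 1. Appendix A.2 makes this precise and proves the following.

**Theorem 3** (Upper bound). *For all $d,k\ge1$, $\Sigma\succ0$ and $v\in\mathbb R^{d\times k}$, with $s=\|\Sigma^{-1/2}v\|_{\rm op}$,*
$$\eta(v)\le C_\delta\,\frac{s^2}{s^2+D((1+\delta)k)}.$$

Self-avoiding walks are a known way to construct estimators above a spectral threshold (Massoulié, 2014; Hopkins and Steurer, 2017). Here they certify a lack of information below it.

For the converse, we construct a spectral filter $0\preceq A(G)\preceq I_k$ of trace $O(D)$ that captures a constant fraction of the row with the smallest effective multiplicity. One entry of $A(G)$ then serves as the statistic $F$ in (1).

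**Theorem 4** (Lower bound). *For all $d,k\ge1$, $\Sigma\succ0$ and $s>0$, there is a rank-one shift $v$ with $\|\Sigma^{-1/2}v\|_F\le s$ such that*
$$\eta(v)\ge c_\delta\,\frac{s^2}{s^2+D((1-\delta)k)}.$$

Together, the two theorems give

$$c_\delta\frac{s^2}{s^2+D((1-\delta)k)}\le\eta_{\Sigma,k}(s)\le C_\delta\frac{s^2}{s^2+D((1+\delta)k)}.\tag{3}$$

There is no assumption on the condition number, the shape of the spectrum or the ratio $k/d$. The same bounds hold if shifts are constrained in Frobenius norm. Since $\delta$ is arbitrary, they locate phase transitions with the exact constant.

**Corollary 5.** *Let $s>0$ and $0<\varepsilon\le1$.*

- ***Below the threshold.*** *If $k\varepsilon^2\le(1-\delta)d$, every $\Sigma$ with $\lambda_{\max}/\lambda_{\min}\le1+\varepsilon$ satisfies*
$$\eta_{\Sigma,k}(s)\asymp_\delta\frac{s^2}{s^2+d}.$$
- ***Above the threshold.*** *If $k\varepsilon^2\ge(1+\delta)d$, then $\Sigma=I_d+\varepsilon e_1e_1^\top$ satisfies*
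$$\eta_{\Sigma,k}(s)\asymp_\delta\frac{s^2}{s^2+1}.$$
- ***Equally spaced spectrum.*** *If $\lambda_j=1+j/d$, then, with absolute constants,*
$$\eta_{\Sigma,k}(s)\asymp\frac{s^2}{s^2+\min\{d,\,1+d^2/k\}}.$$

The value $k\varepsilon^2=d$ is the threshold of Baik et al. (2005), above which the top sample eigenvector correlates with a spike (Paul, 2007). The second case is therefore what principal component analysis suggests. The first shows that below this threshold, no invariant statistic and no covariance in the class can break the isotropic rate. The third exhibits an intermediate regime $d\ll k\ll d^2$. There all eigenvalues are simple and the noise has no continuous symmetry in $O(d)$, yet a shift is still hidden among about $d^2/k$ directions.

For comparison, the previous bound reads as follows.

**Theorem 6** (Adapted from Theorem 8 of Pierquin et al., 2026b). *Let $d\ge2$, $\Sigma\succeq I_d$ and $m=\|v\|_F^2+k\operatorname{tr}(\Sigma-I_d)$. Then*
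$$I_g(v)[H]\le\frac{2m}{2m+d-1}\|H\|_F^2 .$$

Over the class of condition number at most $1+\varepsilon$, this factor vanishes uniformly only if $\varepsilon\ll1/k$. Corollary 5 gives the full isotropic rate up to $\varepsilon\approx\min\{1,\sqrt{d/k}\}$, and shows that for $k>d$ this range cannot be enlarged. For the equally spaced spectrum, the factor in Theorem 6 never vanishes, while the true factor at fixed $s$ vanishes exactly when $k=o(d^2)$.

## 4. Application to synthetic data with correlated latent variables

In the model of Pierquin et al. (2026a,b), trained parameters $u\in\mathbb R^{d\times k}$ are privatized as $V=u+N$, with $N$ standard Gaussian, and only the synthetic records $ZV$ are released. Their latent matrix $Z\in\mathbb R^{n_{\rm syn}\times d}$ is standard Gaussian. We let its rows be independent $\mathcal N(0,\Sigma)$ vectors, independent of $N$.

Let $\eta^{\rm syn}(n_{\rm syn},s)$ be the largest Fisher information of $ZV$ over $\|u\|_{\rm op}\le s$ and directions of unit Frobenius norm. As in those papers, this is a local amplification factor, describing Rényi divergences in the limit of small sensitivity.

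**Corollary 7** (Unlimited release). *As $n_{\rm syn}\to\infty$, $\eta^{\rm syn}(n_{\rm syn},s)$ increases to $\eta_{\Sigma,k}(s)$. Thus the upper bound in (3) holds for every release size, and the lower bound holds in the limit.*

For example, take $k=100d$ and fix $s$. Any latent covariance of condition number at most $1.09$ gives a factor of order $1/d$. If instead one latent coordinate has variance $1.11$ and the others have variance $1$, the factor under unlimited release stays above a positive constant for every $d$.

## 5. Testing at a finite distance

The effective multiplicity also controls non-local testing. Let $P_v^g$ be the law of $G$ under the shift $v$.

**Theorem 8** (Smallest detectable shift). *Let $d,k\ge1$ and $\Sigma\succ0$. Every $v$ satisfies*
$$\mathrm{TV}(P_v^g,P_0^g)\le C_\delta\frac{\|\Sigma^{-1/2}v\|_F^2}{\sqrt{D((1+\delta)k)}}.$$
*Conversely, for every $\alpha\in(0,1)$ there is a rank-one $v$ such that*
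$$\|\Sigma^{-1/2}v\|_F^2\le C_{\delta,\alpha}\sqrt{D((1-\delta)k)}\qquad\text{and}\qquad\mathrm{TV}(P_v^g,P_0^g)\ge1-\alpha .$$

In the same sense as (3), the smallest shift that an invariant test can detect has whitened norm of order $D^{1/4}$. For a single spike, this drops from $d^{1/4}$ to a constant across $k\varepsilon^2=d$.

## 6. Conclusion

For Gaussian noise with any column covariance, the dimension in the worst-case contraction bound is replaced by the smallest effective multiplicity of the spectrum. We have not optimized the constants. They degenerate as $\delta\to0$, so our bounds do not describe the critical window of a transition. That window, and the analogue of Definition 1 for non-Gaussian noise, are not treated here.

## Impact Statement

This work is theoretical. It indicates that amplification guarantees derived under isotropy should be rechecked when the latent distribution or the noise is only approximately isotropic.

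## A. Proofs

We write $|\cdot|$ for the Euclidean norm and $\|W\|^2=\mathbb E|W|^2$.

### A.1. Proof of Proposition 2

The operator $\mathcal D=y_j\cdot\nabla_{y_i}-r_{ij}\,y_i\cdot\nabla_{y_j}$ satisfies
$$\mathcal DG=(\lambda_i-r_{ij}\lambda_j)(y_iy_j^\top+y_jy_i^\top)=0 .$$
Gaussian integration by parts gives $\mathbb E[\mathcal D\varphi]=\mathbb E[\varphi\,(y_j^\top n_i-r_{ij}y_i^\top n_j)]$. Take $\varphi=F(G)\,W^\top n_j$ with $F$ smooth and compactly supported. Then $\mathcal D\varphi=-r_{ij}F(G)W^\top y_i$. Since $F$ is arbitrary,
$$W^\top n_jy_j^\top n_i\equiv r_{ij}W^\top Q_jy_i .$$
Substituting $n_jy_j^\top=I_k+Q_j+n_ju_j^\top$ and $y_i=n_i+u_i$ gives the claim. ∎

### A.2. Proof of Theorem 3

We need two lemmas. The first uses that $G$ does not see the sign of a row.

**Lemma 9.** *Let $s=\|u\|_{\rm op}$. The centered vector $\zeta_i=\mathbb E[n_i\mid y_iy_i^\top]$ has covariance at most $\frac{11s^2}{1+s^2}I_k$.*

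*Proof.* The covariance is at most $I_k$ by Jensen's inequality. Moreover $\zeta_i=y_i\tanh(u_i^\top y_i)-u_i$. If $|u_i|\le1$ and $e$ is a unit vector, then
$$\operatorname{Var}(e^\top\zeta_i)\le\mathbb E[(e^\top y_i)^2(u_i^\top y_i)^2]\le10|u_i|^2 ,$$
by Cauchy–Schwarz and because $\mathcal N(t,1)$ has fourth moment at most $10$ for $|t|\le1$. Since $|u_i|\le s$, the variance is in all cases at most $\min\{1,10s^2\}\le11s^2/(1+s^2)$. ∎

Let $\mathbb E_j$ integrate out the row $n_j$, and let $\Delta_j=\mathrm{Id}-\mathbb E_j$. We say that $W$ has *order* $\ell$ if $W=\sum_{|J|=\ell}W_J$, where $W_J$ depends only on the rows in $J$ and $\mathbb E_jW_J=0$ for $j\in J$. Components with different index sets are orthogonal, so $\sum_j\|\Delta_jW\|^2=\ell\|W\|^2$.

If each $\xi_j$ has order $\ell$ and $\mathbb E_j\xi_j=0$, then each set $J$ occurs in at most $\ell$ of the $\xi_j$. Therefore

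$$\Big\|\sum_j\xi_j\Big\|^2\le\ell\sum_j\|\xi_j\|^2.\tag{4}$$

Applied to the remainder, (4) would lose a factor $\ell$ at step $\ell$. The next lemma avoids this loss. It bounds crossing terms through the covariance of the matrix entries, an idea from Bandeira et al. (2023).

**Lemma 10.** *Let $W$ be an $\mathbb R^k$-valued polynomial of order $\ell$, and let $c_j\ge0$. Then $W'=\sum_{j\ne i}c_jB_{ij}^\top\mathbb E_jW$ has order $\ell+1$, and*
$$\|W'\|^2\le\|W\|^2\sum_{j\ne i}c_j^2\Big[(k+1+2\ell)(r_{ij}-1)^2+(\ell+1)|u_j|^2\Big].$$

*Proof.* Write $B_j=B_{ij}$. It is a centered function of $n_j$, which gives the order of $W'$. Gaussian moments give
$$\mathbb E[B_jB_j^\top]=\big[(k+1)(r_{ij}-1)^2+|u_j|^2\big]I_k .$$
So the diagonal terms of $\|W'\|^2$ sum to at most $\|W\|^2\sum_jc_j^2[(k+1)(r_{ij}-1)^2+|u_j|^2]$.

Let $\nu_j^2=2(r_{ij}-1)^2+|u_j|^2$. For every deterministic matrix $A$ we have $\mathbb E\langle A,B_j\rangle_F^2\le\nu_j^2\|A\|_F^2$. By duality, and since $B_j$ is centered, every scalar $\xi$ satisfies
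$$\|\mathbb E_j[\xi B_j]\|_F^2\le\nu_j^2\,\mathbb E_j[(\Delta_j\xi)^2].$$
For $j\ne m$, put $x=\mathbb E_jW$ and $x'=\mathbb E_mW$. Given the other rows, $x$ depends only on $n_m$ and $x'$ only on $n_j$. By Cauchy–Schwarz,
$$\mathbb E\langle B_j^\top x,B_m^\top x'\rangle=\mathbb E\sum_{a,b,c}\mathbb E_m[x_a(B_m)_{cb}]\;\mathbb E_j[x'_c(B_j)_{ab}]\le\nu_j\nu_m\|\Delta_jW\|\,\|\Delta_mW\| .$$
The off-diagonal terms therefore sum to at most
$$\Big(\sum_jc_j\nu_j\|\Delta_jW\|\Big)^2\le\ell\,\|W\|^2\sum_jc_j^2\nu_j^2 .$$
Adding the two contributions gives the bound. ∎

*Proof of Theorem 3.* **Step 1: reduction.** Let $\kappa=(1+\delta)k$. We will show that

$$0<x\le\min\{k,D(\kappa)\}\quad\Longrightarrow\quad\eta(v)\le C_\delta s^2/x.\tag{5}$$

This suffices. If $D(\kappa)\le8k$, take $x=D(\kappa)/8$. Otherwise $r_\Sigma>8k$ by (2), and we append independent unshifted columns until there are $k'=\lfloor r_\Sigma/4\rfloor\ge r_\Sigma/8$ of them. This preserves $s$. It cannot decrease $\eta$, since the old Gram matrix is a submatrix of the new one. By (2), $D((1+\delta)k')\ge k'$, so (5) applies with $x=k'\ge D(\kappa)/8$. In both cases $\eta(v)\le\min\{1,8C_\delta s^2/D(\kappa)\}$, which gives the theorem.

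Put $\Lambda=x/(1+s^2)$ and normalize $\|h\|_F=1$. Since $S\equiv\sum_ih_i^\top\zeta_i$, Lemma 9 gives $\eta(v)\le11\Lambda s^2/x$. We may thus assume that $\Lambda$ exceeds a large constant depending on $\delta$. Let $L=\lceil\sqrt\Lambda\rceil$.

**Step 2: weights.** For $j\ne i$, define
$$a_{ij}=\frac1{xr_{ij}^2+\kappa(r_{ij}-1)^2},\qquad c_{ij}=\frac{a_{ij}}{\sum_{m\ne i}a_{im}}.$$
Since $x\le D(\kappa)$, we have $\sum_{m\ne i}a_{im}=\rho_i(x,\kappa)-1/x\ge1-1/x$. Since $\kappa\ge x$, we have $a_{ij}\le2/x$. Hence

$$c_{ij}\le\frac4x,\qquad\sum_{j\ne i}c_{ij}^2\big[xr_{ij}^2+\kappa(r_{ij}-1)^2\big]\le\frac1{1-1/x}\le2.\tag{6}$$

**Step 3: iteration.** Set $W_0^i=h_i$, and for $0\le\ell<L$ define
$$\widetilde W_\ell^i=\sum_{|J|=\ell}\frac{(W_\ell^i)_J}{1-\sum_{j\in J}c_{ij}},\qquad W_{\ell+1}^i=\sum_{j\ne i}c_{ij}B_{ij}^\top\mathbb E_j\widetilde W_\ell^i .$$
By induction, $W_\ell^i$ is a polynomial of order $\ell$ that does not involve $n_i$. The denominators are at least $1-4L/x>0$, and they are chosen so that $W_\ell^i=\sum_{j\ne i}c_{ij}\mathbb E_j\widetilde W_\ell^i$. Proposition 2 then gives
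$$(W_\ell^i)^\top n_i\equiv\sum_{j\ne i}c_{ij}r_{ij}(\mathbb E_j\widetilde W_\ell^i)^\top Q_ju_i+(W_{\ell+1}^i)^\top n_i .$$
Also $(W_L^i)^\top n_i\equiv(W_L^i)^\top\zeta_i$, by conditioning on $y_iy_i^\top$ and the other rows. Summing over $\ell$ and $i$, we get $S\equiv\sum_{\ell<L}T_\ell+T_*$, where
$$T_\ell=\sum_j\Big\langle Q_j,\sum_{i\ne j}c_{ij}r_{ij}(\mathbb E_j\widetilde W_\ell^i)u_i^\top\Big\rangle_F,\qquad T_*=\sum_i(W_L^i)^\top\zeta_i .$$

**Step 4: variances.** We have $k\ge x\ge\Lambda$ and $\sum_jc_{ij}^2|u_j|^2\le4s^2/x\le4/\Lambda$. By Lemma 10 and (6), for $\ell<L$,
$$\|W_{\ell+1}^i\|^2\le\Big(1-\frac{4L}\Lambda\Big)^{-2}\Big[\frac{1+2L/\Lambda}{(1+\delta)(1-1/\Lambda)}+\frac{4L}\Lambda\Big]\|W_\ell^i\|^2 .$$
The prefactor tends to $1/(1+\delta)$ as $\Lambda\to\infty$, and this limit is less than $\beta:=1-\delta/2$. For large $\Lambda$ we thus have $\|W_\ell^i\|^2\le\beta^\ell|h_i|^2$ and $\|\widetilde W_\ell^i\|^2\le2\beta^\ell|h_i|^2$.

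Now use (4) and (6), together with $\mathbb E\langle Q_j,A\rangle_F^2\le2\|A\|_F^2$ and $\|\sum_iz_iu_i^\top\|_F^2\le s^2\sum_i|z_i|^2$:
$$\|T_\ell\|^2\le2(\ell+1)s^2\sum_i\|\widetilde W_\ell^i\|^2\sum_{j\ne i}c_{ij}^2r_{ij}^2\le8(\ell+1)\beta^\ell\,\frac{s^2}x .$$
By (4), Lemma 9 and $\Lambda\le L^2$,
$$\|T_*\|^2\le(L+1)\beta^L\frac{11s^2}{1+s^2}\le11L^2(L+1)\beta^L\,\frac{s^2}x .$$
The variables $T_0,\dots,T_{L-1},T_*$ have distinct orders, so they are orthogonal. Their variances sum to at most $C_\delta s^2/x$, and (1) gives (5). ∎

### A.3. Proof of Theorem 4

Let $D=D((1-\delta)k)$ and $M=KD$, where $K\ge2$ is a large constant to be chosen in terms of $\delta$.

**The case $k\le KM$.** Take $i$ with $\lambda_i=\lambda_{\max}$. Set $u_i=se_1$ and $h_i=e_1$, with all other rows zero. The statistic $F=G_{11}/\lambda_i$ has $\mathbb E[FS]=2s$ and $\operatorname{Var}F=2r_\Sigma+4s^2$. By (1), $\eta(v)\ge2s^2/(2s^2+r_\Sigma)$. By (2), $r_\Sigma\le D+k\le(1+K^2)D$, which proves the theorem in this case.

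**The case $k>KM$.** Relabel and rescale so that $D=D_d((1-\delta)k)$ and $\lambda_d=1$. Only row $d$ will be shifted. The symbols $o(1)$, $o_P$ and $O_P$ refer to $K\to\infty$ with $\delta$ fixed, and are uniform in all other parameters. Note that $M\ge K$ and $k>K^2$. Define

$$b=\sqrt{M/k},\quad\omega=1+\mathrm ib,\quad\tau=-1/\omega,\quad\theta=\operatorname{Im}\tau=b/|\omega|^2,\quad\mu=\delta kb,\quad\sigma=\frac1{\theta\mu}.$$

Then $b\le K^{-1/2}$, $b/2\le\theta\le b$ and $\sigma\le2/(\delta K)$. We take $K$ large enough that $\sigma\le1$.

Let $\gamma_j=(1/\lambda_j+\tau)^{-1}$, so that $|\gamma_j|\le1/\theta$ and $\operatorname{Im}\gamma_j=-\theta|\gamma_j|^2$. Since $(1-\delta)M\ge D$,

$$\theta\sum_j|\gamma_j|^2=kb\,\rho_d(M,k)=(1-\delta)kb\,\rho_d\big((1-\delta)M,(1-\delta)k\big)\le(1-\delta)kb.\tag{7}$$

For $0\le j<d$, set
$$G_j=\sum_{l\le j}\lambda_ln_ln_l^\top,\qquad z_j=k\omega+\sum_{l\le j}\gamma_l,\qquad R_j=(G_j-z_j)^{-1}.$$
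By (7), $\operatorname{Im}z_j\ge\mu$. Also $\operatorname{tr}R_0=\tau$.

The spectral parameter moves so as to offset each new row. This is a discrete form of the characteristic flow used by von Soosten and Warzel (2019), and a complex form of the barrier method of Batson et al. (2012).

We use two standard facts. First, a resolvent $R=(G-z)^{-1}$ satisfies $\|R\|_F^2=\operatorname{Im}\operatorname{tr}R/\operatorname{Im}z$, and $|Ry|^2=\operatorname{Im}(y^\top Ry)/\operatorname{Im}z$ for real $y$. Second, for a complex symmetric matrix $B$, a standard Gaussian vector $n$ and a uniform unit vector $\chi$ in $\mathbb R^k$,

$$\mathbb E|n^\top Bn-\operatorname{tr}B|^2=2\|B\|_F^2,\qquad\mathbb E|k\chi^\top B\chi-\operatorname{tr}B|^2\le2\|B\|_F^2.\tag{8}$$

**Lemma 11.** *We have $\operatorname{tr}R_{d-1}=\tau+o_P(\theta)$.*

*Proof.* Let $\mathcal E_j=\operatorname{tr}R_j-\tau$ and $\pi_j=\theta|\gamma_j|^2/\mu$. By (7), $\sum_j\pi_j\le1/\delta$. Fix $j$ and write
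$$R=R_{j-1},\quad\widetilde R=(G_{j-1}-z_j)^{-1},\quad q=n_j^\top\widetilde Rn_j,\quad p=n_j^\top\widetilde R^2n_j,\quad\hat\gamma=(1/\lambda_j+q)^{-1}.$$
The identity $\widetilde R-R=\gamma_j\widetilde RR$ and the Sherman–Morrison formula give

$$\mathcal E_j-\mathcal E_{j-1}=\gamma_j(\operatorname{tr}\widetilde R^2-p)-\gamma_j^2\operatorname{tr}(\widetilde R^2R)+(\gamma_j-\hat\gamma)p.\tag{9}$$

Condition on the earlier rows, and suppose that $|\mathcal E_{j-1}|\le\theta$. Then $\|R\|_F^2\le2\sigma\theta^2$. Since $|\gamma_j|\|\widetilde R\|_{\rm op}\le\sigma\le1$, we get $\|\widetilde R\|_F^2\le8\sigma\theta^2$ and $|\operatorname{tr}\widetilde R-\operatorname{tr}R|\le4\sigma\theta$. By (8),

$$(\mathbb E_j|q-\tau|^2)^{1/2}\le|\mathcal E_{j-1}|+8\sqrt\sigma\,\theta\le9\theta.\tag{10}$$

The first term of (9) is centered, with variance $2|\gamma_j|^2\|\widetilde R^2\|_F^2\le16\pi_j\sigma^2\theta^2$. The second has modulus at most $|\gamma_j|^2\|\widetilde R\|_F^2/\mu\le8\pi_j\sigma\theta$.

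For the third, we have $\gamma_j-\hat\gamma=\gamma_j\hat\gamma(q-\tau)$ and $|\hat\gamma|\operatorname{Im}q\le1$. Hence
$$|\hat\gamma|\operatorname{Im}q\le|\gamma_j|\big(\operatorname{Im}q+|q-\tau|\big)\le|\gamma_j|\big(\theta+2|q-\tau|\big).$$
Since $|p|\le\operatorname{Im}q/\mu$, the third term has modulus at most $\pi_j|q-\tau|(1+2|q-\tau|/\theta)$. By (10), the conditional mean of this bound is at most $19\pi_j(|\mathcal E_{j-1}|+8\sqrt\sigma\theta)$.

Let $j_*$ be the first index with $|\mathcal E_j|>\theta$, and let $m_j=\mathbb E|\mathcal E_{j\wedge j_*}|/\theta$. Summing (9) and bounding the martingale part in $L^2$ gives
$$m_j\le\frac{164\sqrt\sigma}\delta+19\sum_{l\le j}\pi_lm_{l-1}.$$
The discrete Grönwall inequality yields $m_{d-1}\le164\,\delta^{-1}e^{19/\delta}\sqrt\sigma=o(1)$. For $0<t\le1$, the event $|\mathcal E_{d-1}|>t\theta$ implies $|\mathcal E_{(d-1)\wedge j_*}|>t\theta$. Markov's inequality concludes the proof. ∎

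Now define the filter
$$A_0(G)=\mu\operatorname{Im}(G-z_{d-1})^{-1},\qquad A(G)=A_0(G)\,\mathbf 1\{\operatorname{tr}A_0(G)\le2M\}.$$
It satisfies $0\preceq A\preceq I_k$ and $\operatorname{tr}A\le2M$, and $A(OGO^\top)=OA(G)O^\top$ for $O\in O(k)$. Write $\hat y=y/|y|$ and
$$\mathcal Y=\big\{y\in\mathbb R^k:\ \big||y|^2-k\big|\le K^{-1/4}kb\big\}.$$

**Lemma 12.** *Uniformly over $y\in\mathcal Y$, with probability $1-o(1)$,*
$$\hat y^\top A(G_{d-1}+yy^\top)\,\hat y\ge\delta/5 .$$

*Proof.* Let $R=R_{d-1}$ and $q=y^\top Ry$. By Lemma 11, with probability $1-o(1)$ we have $\operatorname{Im}\operatorname{tr}R\le2\theta$, and hence $\|R\|_F^2\le2\sigma\theta^2$. Adding $yy^\top$ changes the trace of the resolvent by $|y^\top R^2y|/|1+q|\le1/\mu$ in modulus. On this event $\operatorname{tr}A_0\le2\theta\mu+1\le2M$, so $A=A_0$.

The law of $G_{d-1}$ is invariant under conjugation by $O(k)$. So (8) and Lemma 11 give $k\hat y^\top R\hat y=\tau+o_P(\theta)$. Since $|y|^2/k=1+o(\theta)$ and $|\tau|\le1$, we obtain $|q-\tau|\le\theta/4$ with probability $1-o(1)$. Using $|1+\tau|\ge\theta$ and $\theta/|1+\tau|^2=1/b$, the Sherman–Morrison formula then gives
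$$y^\top A_0y=\frac{\mu\operatorname{Im}q}{|1+q|^2}\ge\frac34\cdot\frac{16}{25}\cdot\frac\mu b=\frac{12}{25}\,\delta k .$$
Dividing by $|y|^2\le2k$ proves the lemma. ∎

*End of the proof of Theorem 4.* Suppose first that $s^2\le M$. Take $u_d=se_1$ and $h_d=e_2$, with all other rows zero. Let $a,a'$ be the first two coordinates of $y=y_d$, so that $S=a'$. Our statistic is $F=A(G)_{12}$. By equivariance,
$$\mathbb E[A\mid y]=\psi\,\hat y\hat y^\top+\phi\,(I_k-\hat y\hat y^\top),$$
where $\psi\in[0,1]$ and $\phi\in[0,2M/(k-1)]$ depend only on $|y|$. By Lemma 12, $\psi\ge\delta/6$ on $\mathcal Y$ when $K$ is large.

*The correlation.* We have $\mathbb E[a\mid a^2]=a\tanh(sa)\ge0$. Thus $a'^2a\tanh(sa)/s$ is the density of a probability measure $\mathbb P'$ with respect to $\mathbb P$, and
$$\mathbb E[FS]=\mathbb E\Big[(\psi-\phi)\frac{aa'^2}{|y|^2}\Big]=s\,\mathbb E'\Big[\frac{\psi-\phi}{|y|^2}\Big].$$
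Under $\mathbb P'$ we have $\mathbb E'a^2=s^2+3$ and $\mathbb E'a'^2=3$, and the other $k-2$ coordinates remain standard Gaussian. Therefore $\mathbb E'|y|^{-2}\le1/(k-4)$, and
$$\mathbb E'\big||y|^2-k\big|\le s^2+8+\sqrt{2k}\le11K^{-1/2}kb .$$
So $\mathbb P'(\mathcal Y)=1-o(1)$. Since $M/k\le1/K$, for large $K$ we obtain
$$\mathbb E[FS]\ge s\Big[\frac{\delta\,\mathbb P'(\mathcal Y)}{12k}-\frac{2M}{(k-1)(k-4)}\Big]\ge\frac{\delta s}{20k}.$$

*The variance.* The entries $A_{12},\dots,A_{1k}$ have the same law, and $A^2\preceq A$. Hence
$$(k-1)\,\mathbb EF^2\le\mathbb EA_{11}\le\mathbb E\frac{a^2}{|y|^2}+\frac{2M}{k-1}\le\frac{1+s^2+2M}{k-3}.$$
For large $K$, this gives $\mathbb EF^2\le5M/k^2$.

By (1), $\eta(v)\ge\delta^2s^2/(2000M)$. If $s^2>M$, we use the shift of whitened norm $\sqrt M$ instead. In both cases $\eta(v)\ge\frac{\delta^2}{2000}\min\{1,s^2/(KD)\}$, and $K$ depends only on $\delta$. ∎

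### A.4. Proof of Corollary 5

We apply (3), recalling that $1\le D\le d$.

*Below the threshold.* Here $r_{ij}\le2$ and $|r_{ij}-1|\le\varepsilon$, so $\rho_i(x,\kappa)\ge d/(4x+\kappa\varepsilon^2)$. For $\kappa=(1+\delta)k$ we have $\kappa\varepsilon^2\le(1-\delta^2)d$. Hence $D(\kappa)\ge\delta^2d/4$.

*Above the threshold.* Here $\rho_1(x,\kappa)\le1/x+d/(\kappa\varepsilon^2)$. For $\kappa=(1-\delta/2)k$ we have $\kappa\varepsilon^2\ge(1+\delta/4)d$. Hence $D(\kappa)\le1+4/\delta$, and we use (3) with $\delta/2$.

*Equally spaced spectrum.* For fixed $i$, the distance $|i-j|$ takes every value in $\{0,\dots,\lfloor d/2\rfloor\}$, and no value more than twice. Uniformly in $i$,
$$\rho_i(x,\kappa)\asymp\sum_{m=0}^{d-1}\frac1{x+\kappa m^2/d^2}\asymp\frac1x\min\big\{d,\ 1+d\sqrt{x/\kappa}\big\}.$$
Solving $\rho_i=1$ gives $D(\kappa)\asymp\min\{d,1+d^2/\kappa\}$, and we take $\delta=1/2$. ∎

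### A.5. Proof of Corollary 7

Given $V$, the records are independent with law $\mathcal N(0,G)$, where $G=V^\top\Sigma V$ is the Gram matrix of Section 2. Let $\mathcal F_n$ be generated by the first $n$ records. Their Fisher information is $\|\mathbb E[S\mid\mathcal F_n]\|^2$, which increases to $\|\mathbb E[S\mid\mathcal F_\infty]\|^2$ by martingale convergence.

By the law of large numbers, $G$ is almost surely a function of the records. The records are also independent of $S$ given $G$. The limit therefore equals $\|\mathbb E[S\mid G]\|^2$. Finally, an increasing limit commutes with the supremum over shifts and directions. ∎

### A.6. Proof of Theorem 8

For a test $0\le\varphi(G)\le1$, (1) gives $|\partial_t\mathbb E_{tv}\varphi|\le\frac12\sqrt{I_g(tv)[v]}$. Integrating over $t\in[0,1]$ and applying Theorem 3 proves the first claim.

For the second, we keep the notation of A.3, with $K$ now depending on $\delta$ and $\alpha$.

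If $k\le KM$, the shift used in the first case of A.3 moves the mean of $G_{11}/\lambda_{\max}$ by $s^2$. Under both hypotheses, the variance is at most $2r_\Sigma+4s^2$. By Chebyshev's inequality, $s^2=C_\alpha\sqrt{r_\Sigma}$ suffices, and $r_\Sigma\le(1+K^2)D$.

If $k>KM$, take $u_d=se_1$ with $s^2=K^{1/4}\sqrt M=K^{3/4}\sqrt D\le M$. Consider the statistic
$$\Gamma=kA_{11}-\operatorname{tr}A .$$
Without a shift, the law of $A$ is conjugation invariant. Since $\|A\|_F^2\le2M$, (8) gives $\mathbb E\Gamma^2\le4M$, so $\Gamma=o_P(s^2)$.

With the shift, write $e_1=t\hat y+\sqrt{1-t^2}\,\chi$, where $t=a/|y|$ and $\chi\perp y$. Given $y$, the law of $A$ is invariant under rotations fixing $y$. To compute the law of $\Gamma$, we may therefore take $\chi$ uniform on the unit sphere of $y^\perp$ and independent of $A$. Then
$$kt^2=s^2(1+o_P(1)),\qquad\hat y^\top A\chi=O_P(k^{-1/2}),\qquad k\chi^\top A\chi=\operatorname{tr}A+O_P(\sqrt M),$$
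where the last estimate is (8) in dimension $k-1$. Expanding $A_{11}$ gives
$$\Gamma=kt^2\,\hat y^\top A\hat y+O_P\big(s+\sqrt M+s^2M/k\big)=s^2\big(\hat y^\top A\hat y+o_P(1)\big).$$
Moreover $\mathbb E\big||y|^2-k\big|\le s^2+2+\sqrt{2k}$, so $\mathbb P(\mathcal Y)=1-o(1)$. By Lemma 12, the test $\mathbf 1\{\Gamma>\delta s^2/10\}$ has total error $o(1)$. This is at most $\alpha$ once $K$ is large enough. ∎
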